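# Factoring Linear Dynamical Systems into SISO Layers at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack alternates banks of single-input, single-output linear dynamical systems (SISO LDS) with constant mixing matrices. The product of the gains of its layers bounds how much it can amplify signals and errors. We prove that every stable $n$-state LDS, with any number of inputs and outputs, is exactly a stack of depth $O_\varepsilon(\log n)$ for which this product is within a factor $1+\varepsilon$ of the true gain. The depth does not depend on the sequence length, the spectral radius, or the conditioning of the eigenvectors. Classical cascade synthesis uses depth $n$, and a theorem of Pisier implies that depth $\Omega(\sqrt{\log n})$ is necessary. The main tool is a dyadic decomposition of the energy stored by a causal system. As a consequence, an $N\times N$ matrix that satisfies von Neumann's inequality up to a factor $1+\delta\le2$ is similar to a contraction with condition number $O(1+\delta\log N)$. This refines Bourgain's $O(\log N)$ bound.

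## 1. Introduction

Kaul (2019) proposed SISO LDS as a primitive from which larger sequence models should be assembled. He ran them with parallel scans (Blelloch, 1990; Martin & Cundy, 2018), and he approximated a multiple-input system by an average of randomly projected SISO systems. Banks of SISO systems, interleaved with channel mixing, have since become a standard architecture (Gu et al., 2022). We ask whether this primitive is complete: can every multiple-input, multiple-output LDS be assembled from a few such banks?

If norms are ignored, one bank is enough, since each entry of the transfer matrix is a SISO system. However, the pieces may then be much stronger than the whole, and rely on cancellation. The question becomes substantial when the gains of the layers must multiply to roughly the gain of the target. Such a stack can be normalized so that no layer amplifies anything, including rounding errors. These are also the systems available to a linear model trained with layerwise spectral normalization (Miyato et al., 2018).

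Two kinds of answer are known. The first has perfect gain and large depth. An $n$-state system can be embedded in a lossless one, which factors into $n$ first-order sections (Potapov, 1955; Vaidyanathan, 1993). Blecher & Paulsen (1991) proved general factorization theorems of this type, with an unrestricted number of factors. The second has constant depth and growing gain. The estimates of Peller (1982) and Bourgain (1986) correspond to factorizations that lose a logarithmic factor. Some unbounded loss at constant depth is unavoidable, by Pisier's solution of the Halmos similarity problem (Pisier, 1997; 1999). We know of no earlier construction with bounded loss and subpolynomial depth.

### 1.1. Our Contributions

Write $\|F\|$ for the gain of a system $F$. The *cost* of a stack is the product of the gains of its factors (Definition 1), so it is never less than the gain of the stack itself. Logarithmic depth nearly attains this minimum.

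**Proposition 1.** *Let $F$ be a stable LDS with $n\ge1$ states, and let $0<\varepsilon\le1$. Then $F$ equals a stack of depth $O(\varepsilon^{-4}\log(2n/\varepsilon))$ and cost at most $(1+\varepsilon)\|F\|$.*

*Conversely, let $n\ge4$. If every stable $n$-state LDS $F$ equals a stack of depth $L$ and cost at most $\kappa\|F\|$, then $\kappa L=\Omega(\sqrt{\log n})$.*

All implied constants are absolute. In particular, they do not depend on the numbers of inputs and outputs. The upper bound is the new result, and the converse is a translation of Pisier's example.

For convolutions, pure delays are the only SISO systems needed, and depth can be traded against cost.

**Proposition 2.** *Let $F$ be a matrix polynomial of degree less than $T$, where $T\ge2$. Then $F$ equals a stack of pure delays with either of the following guarantees.*

*(a) For any $0<\varepsilon\le1$: depth $O(\varepsilon^{-3}\log(T/\varepsilon))$ and cost at most $(1+\varepsilon)\|F\|$.*

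*(b) For any $L\ge2$: depth $L$ and cost $O(1+L^{-1}\log T)\|F\|$.*

Substituting an operator for the delay variable gives a robust form of von Neumann's inequality. For a square matrix $\Gamma$, let $\operatorname{Sim}(\Gamma)$ be the infimum of $\|V\|\|V^{-1}\|$ over all $V$ with $\|V^{-1}\Gamma V\|\le1$.

**Proposition 3.** *Let $0<\delta\le1$ and $T,N\ge2$.*

*(a) Suppose a Hilbert space operator $\Gamma$ satisfies $\|\Gamma^t\|\le1+\delta$ for all $t\ge0$. Then every matrix polynomial $F$ of degree less than $T$ satisfies $\|F(\Gamma)\|\le O(1+\delta\log T)\|F\|$.*

*(b) Suppose an $N\times N$ matrix $\Gamma$ satisfies $\|f(\Gamma)\|\le(1+\delta)\|f\|$ for all scalar polynomials $f$. Then $\operatorname{Sim}(\Gamma)=O(1+\delta\log N)$.*

*The two factors may be replaced by $1+o(1)$ as $\delta\log T\to0$ and $\delta\log N\to0$, respectively.*

The corresponding bounds of Peller and Bourgain are $O((1+\delta)^2\log T)$ and $O((1+\delta)^4\log N)$. Those remain logarithmic however small $\delta$ is.

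## 2. Linear Dynamical Systems

Consider the LDS $s_{t+1}=As_t+Bx_t$, $y_t=Cs_t+Dx_t$, with $A\in\mathbb C^{n\times n}$ and zero initial state. It is *stable* if the eigenvalues of $A$ lie in the open unit disc. We identify it with its transfer function in the delay variable $z$:

$$F(z)=D+zC(I-zA)^{-1}B=\sum_{t\ge0}F_tz^t,\qquad \|F\|=\max_{|z|=1}\|F(z)\|. \tag{1}$$

Matrix norms are spectral norms. The *gain* $\|F\|$ is the operator norm of $x\mapsto y$ on square-summable sequences. Stable LDS are exactly the rational matrix functions with no poles in the closed disc.

We allow complex coefficients, as modal representations do. Proposition 2 and its proof also hold over the reals.

### 2.1. Stacks

**Definition 1 (Stack).** *A bank is a finite diagonal matrix of stable SISO LDS. A stack of depth $L$ is a product*

$$W_L\Lambda_L(z)W_{L-1}\cdots W_1\Lambda_1(z)W_0$$

*of constant rectangular matrices $W_j$ and banks $\Lambda_j$. Its cost is $\prod_j\|W_j\|\prod_j\|\Lambda_j\|$. In a stack of pure delays, every diagonal entry of every bank is a monomial $z^t$ with $t\ge0$.*

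Under composition, depths add and costs at most multiply. Parallel connections need no extra depth.

**Lemma 1.** *Given finitely many stacks of depth at most $L$, their sum is a depth-$L$ stack whose cost is at most the sum of their costs. Their direct sum is a depth-$L$ stack whose cost is at most the largest of their costs.*

*Proof.* Pad the stacks with identities. Rescale each one so that $\|W_0\|$ and $\|W_L\|$ equal the square root of its cost and all other factors have norm one. For the direct sum, take direct sums of corresponding factors. For the sum, do the same, but arrange the $W_0$ in a column and the $W_L$ in a row. □

### 2.2. Fejér Means

The Fejér mean of a stable LDS $G$ is

$$\sigma_KG(z)=\sum_{t<K}(1-t/K)\,G_tz^t.$$

It is an average of rotations of $G$, so $\|\sigma_KG\|\le\|G\|$.

## 3. Factoring Convolutions

We begin with Proposition 2, because Proposition 1 is built on it. It is convenient to drop time invariance and restore it afterwards.

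### 3.1. Causal Networks

A *timed space* is a direct sum of finite-dimensional Hilbert spaces indexed by the times $1,\dots,K$. An operator between timed spaces is *causal* if it is block lower triangular, and *local* if it is block diagonal. A *router* maps one orthonormal basis onto another, where each basis vector belongs to a single time and is sent to the same or a later time.

A *network* of depth $L$ is a product $W_L\Delta_L\cdots\Delta_1W_0$ of local operators $W_j$ and routers $\Delta_j$. Its cost is $\prod_j\|W_j\|$. Lemma 1 holds for networks, with the same proof.

**Lemma 2.** *Every causal operator $H$ on $K\ge2$ times equals a network with either of the following guarantees.*

*(a) For any $0<\varepsilon\le1$: depth $O(\varepsilon^{-3}\log K)$ and cost at most $(1+\varepsilon)\|H\|$.*

*(b) For any $L\ge2$: depth $L$ and cost $O(1+L^{-1}\log K)\|H\|$.*

We first deduce Proposition 2. For causal $H$, let $H(z)$ be the matrix with blocks $H_{ts}z^{t-s}$. This substitution respects products. It turns local operators into constant matrices, and routers into banks of pure delays. So it turns a network into a stack of the same depth and cost.

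Given $G$, take the causal Toeplitz matrix $H_{ts}=G_{t-s}$, which has $\|H\|\le\|G\|$. With the isometry $\iota x=K^{-1/2}(x,\dots,x)$,

$$\iota^*H(z)\iota=\sigma_KG(z). \tag{2}$$

Thus $\sigma_KG$ is a stack of pure delays with the guarantees of Lemma 2, with $\|G\|$ in place of $\|H\|$.

Now let $\deg F<T$, and put $K=\lceil4T/\varepsilon\rceil$ and $G=\sum_{j\ge0}(K^{-1}z\partial_z)^jF$. Then $G_t=F_t/(1-t/K)$ for $t<T$, so $\sigma_KG=F$. Bernstein's inequality says that $z\partial_z$ has norm at most $T$ on these polynomials. Hence $\|G\|\le(1+\varepsilon/3)\|F\|$. Part (a) follows from Lemma 2(a) with $\varepsilon/2$. Part (b) follows from Lemma 2(b) with $K=4T$.

The rest of this section proves Lemma 2. By adding zero-dimensional spaces, we may assume $K=2^m-1$.

### 3.2. Decomposing the Stored Energy

Suppose $\|H\|\le\rho<1$. Let $\Pi_t$ project onto the times $1,\dots,t$, with $\Pi_0=0$. On input $u$, the energy that has entered the system and not yet left by time $t$ is

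$$R_t(u)=\|\Pi_tu\|^2-\|\Pi_tHu\|^2 .$$

By causality, $R_t$ depends only on $\Pi_tu$, and $R_t(u)\ge(1-\rho^2)\|\Pi_tu\|^2$.

We divide this energy into parcels, each of which stays untouched during an interval of time. The essential point is that the parcels add up to only $O(m)$ times the input energy. A *dyadic interval* is a node of the complete binary tree whose leaves are $0,1,\dots,K$.

**Lemma 3.** *There are positive semidefinite forms $E_I$, indexed by the dyadic intervals $I$, such that $E_I=0$ when $0\in I$, and*

$$R_t=\sum_{I\ni t}E_I\quad(0\le t\le K),\qquad \sum_IE_I(u)\le\frac{10m}{1-\rho^2}\|u\|^2. \tag{3}$$

*Proof.* For $0\le a\le b\le K$, define

$$S_{[a,b]}(u)=\min\{R_b(v):\Pi_av=\Pi_au\}.$$

This is the energy present at time $a$ that no continuation of the input can extract by time $b$. Such extremal problems are standard in the theory of storage functions (Willems, 1972). As a Schur complement of $R_b$, it is a positive semidefinite form in $u$. Clearly $S_{[t,t]}=R_t$ and $S_{[0,b]}=0$.

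These forms increase as the interval shrinks. Indeed, let $[a',b']\subseteq[a,b]$, and let $v$ attain $S_{[a',b']}(u)$. We may take $v=\Pi_{b'}v$. Then $\Pi_av=\Pi_au$, so

$$S_{[a,b]}(u)\le\|v\|^2-\|\Pi_bHv\|^2\le\|v\|^2-\|\Pi_{b'}Hv\|^2=S_{[a',b']}(u).$$

If $I$ has parent $J$, put $E_I=S_I-S_J\ge0$. At the root, put $E_I=0$. The identity in (3) follows by telescoping from the root to the leaf $t$.

For the bound, write $J=[a,b]$ and $Q_J=\Pi_b-\Pi_a$. If $c$ is the left endpoint of the child $I$, then

$$S_I(u)\le R_c(u)\le R_a(u)+\|Q_Ju\|^2 .$$

Next let $p=Q_JH\Pi_au$. For $w$ in the range of $Q_J$,

$$R_b(\Pi_au+w)=R_a(u)+\|w\|^2-\|p+Q_JHw\|^2 .$$

Therefore

$$R_a(u)-S_J(u)\le\max_{x\ge0}\big[(\|p\|+\rho x)^2-x^2\big]=\frac{\|p\|^2}{1-\rho^2}.$$

Causality gives $p=Q_JHu-Q_JHQ_Ju$. Combining these facts,

$$E_I(u)\le\|Q_Ju\|^2+\frac{2\|Q_JHu\|^2+2\|Q_Ju\|^2}{1-\rho^2}.$$

The projections $Q_J$ on one level of the tree are mutually orthogonal, and each $J$ has two children. So each of the $m$ levels contributes at most $10\|u\|^2/(1-\rho^2)$. □

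### 3.3. From Feedback to Depth

The parcels define a feedback realization of $H$. Write $E_I(u)=\|g_Iu\|^2$ with $g_I$ linear. Call $I=[a,b]$ a *wire* if $1\le a\le b<K$. A wire is loaded at time $a$ and unloaded at time $b+1$.

Subtract the identity in (3) at $t-1$ from the one at $t$. Intervals starting at $0$ contribute nothing, and those ending at $K$ are never unloaded. Dropping both kinds gives

$$\|(Hu)_t\|^2+\sum_{I\text{ loaded at }t}\|g_Iu\|^2\ \le\ \|u_t\|^2+\sum_{I\text{ unloaded at }t}\|g_Iu\|^2 .$$

This holds for every $u$. So the linear map that sends the vectors on the right to the vectors on the left is well defined and contractive on its domain. Extend it by zero on the orthogonal complement.

The direct sum of these maps over $t$ is a local contraction $U$. Let $gu=(g_Iu)_I$, with each wire placed at its loading time. Let $\Delta$ be the router that moves each wire to its unloading time. Then

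$$U(u,\Delta gu)=(Hu,gu),\qquad \|g\|^2\le\frac{10m}{1-\rho^2}. \tag{4}$$

We remove the feedback with the catalyst construction of Belovs & Yolcu (2023) and Belovs et al. (2023, Theorem 3.2), which was developed for quantum query algorithms. Given initial wire contents $h_0$, define

$$(y_j,h_j)=U\big(u/\sqrt L,\ \Delta h_{j-1}\big)\quad(1\le j\le L),\qquad y=\frac1{\sqrt L}\sum_{j=1}^Ly_j .$$

The map $(u,h_0)\mapsto y$ is a composition of contractions. It consists of $L$ routers and some local operators, since the idle copies of the input and output can be routed with zero delay.

If $h_0=gu/\sqrt L$, then (4) gives $h_j=h_0$ for all $j$, and $y=Hu$. If $h_0=0$, we obtain a network $H'$ of depth $L$ and cost at most one. Comparing the two initializations,

$$\|H-H'\|\le\|g\|/\sqrt L . \tag{5}$$

*Proof of Lemma 2(a).* Put $\eta=\varepsilon/8$, $\rho=1-\eta$ and $L=\lceil20m/\eta^3\rceil$. Given a causal $H\ne0$, apply (5) to $\rho H/\|H\|$ and rescale. This gives a depth-$L$ network of cost at most $\|H\|/(1-\eta)$. Its distance from $H$ is at most

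$$\Big(\frac{10m}{\rho^2(1-\rho^2)L}\Big)^{1/2}\|H\|\le\eta\|H\| .$$

The residual is again causal, so we can repeat the construction on it. Add the networks from $m+1$ such rounds in parallel. The depth is still $L$, and the cost is at most $(1-\eta)^{-2}\|H\|\le(1+3\eta)\|H\|$.

The last residual has norm at most $\eta^{m+1}\|H\|$. Each of its $K$ block diagonals is a depth-one network whose cost is at most this norm. Adding them makes the representation exact, at an extra cost of at most $K\eta^{m+1}\|H\|\le\eta\|H\|$. □

### 3.4. Shallow Networks

*Proof of Lemma 2(b).* Let $q=2^\mu$ with $\mu\ge1$. Let $H^{(j)}$ be the block diagonal part of $H$ with respect to consecutive blocks of $q^j$ times. Then $H$ is the sum of the local operator $H^{(0)}$ and the $\lceil m/\mu\rceil$ differences $H^{(j)}-H^{(j-1)}$.

Each difference has norm at most $2\|H\|$. It is a direct sum of operators that are strictly lower triangular with respect to at most $q$ consecutive sub-blocks. Such an operator ignores the inputs of its last sub-block and has no outputs in its first.

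One router gathers the inputs of each sub-block at its final time. A second router distributes the outputs of each sub-block from the final time of the preceding one. Between these routers there remains a causal operator on at most $q-1$ times.

If $\mu=1$, this operator is local. In general, part (a) with $\varepsilon=1$ realizes it at depth $L_0\mu$ and cost at most $4\|H\|$, where $L_0$ is an absolute constant. Take $\mu=\max\{1,\lfloor(L-2)/L_0\rfloor\}$ and apply Lemma 1. The total cost is at most $(1+4\lceil m/\mu\rceil)\|H\|$. □

## 4. Factoring Stable LDS

Throughout this section, $F$ is a stable $n$-state LDS with $\|F\|=1$, and $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$.

### 4.1. The Obstacle

We could truncate the impulse response and use Proposition 2. However, the required length is unbounded as the eigenvalues approach the unit circle. Alternatively, we could use the modal form, which has one branch per eigenvalue. Its coefficients are unbounded as eigenvalues collide.

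Our construction also has one branch per eigenvalue, but every branch has gain at most one. Branch $i$ approximates the whole of $F$ on the frequencies where $\lambda_i$ dominates. A tree of passive filters then sends each frequency to a suitable branch.

### 4.2. One Time Scale per Eigenvalue

Define the all-pass filters

$$\beta_i(z)=\frac{z-\overline{\lambda_i}}{1-\lambda_iz},\qquad \Theta=\prod_{i=1}^n\beta_i .$$

Each $\beta_i$ is an automorphism of the disc, with $\beta_i'(z)=(1-|\lambda_i|^2)/(1-\lambda_iz)^2$. On the unit circle, $|\Theta'|=\sum_i|\beta_i'|$. The $i$th branch is a Fejér mean in the variable $\beta_i$:

$$F^{(i)}=\big(\sigma_K(F\circ\beta_i^{-1})\big)\circ\beta_i .$$

Replace $z$ by $\beta_i(z)$ in the stack given by (2) and Lemma 2(a). Powers of $\beta_i$ have gain one. So $F^{(i)}$ is a stack of depth $O(\varepsilon^{-3}\log K)$ and cost at most $1+\varepsilon/4$.

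**Lemma 4.** *For $|z|=1$,*

$$\|F(z)-F^{(i)}(z)\|\le\min\Big\{2,\ \Big(\frac{|\Theta'(z)|}{K|\beta_i'(z)|}\Big)^{1/2}\Big\}.$$

*Proof.* The bound $2$ is immediate. For the other bound, let $f=P/\prod_j(1-\lambda_jz)$ be scalar, with $\deg P\le n$. Equivalently, the poles of $f$ on the Riemann sphere are among those of $\Theta$, counting multiplicity. We claim that

$$|f(w)-\sigma_Kf(w)|\le\|f\|\,\big(|\Theta'(w)|/K\big)^{1/2}\qquad(|w|=1). \tag{6}$$

Let $\mathcal K$ be the subspace of these functions with $\deg P<n$, with the $L^2$ norm of the circle. It has the Takenaka–Malmquist orthonormal basis

$$e_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\,\beta_1(z)\cdots\beta_{j-1}(z).$$

Since $\sum_j|e_j(w)|^2=|\Theta'(w)|$, every $\phi\in\mathcal K$ satisfies $|\phi(w)|\le|\Theta'(w)|^{1/2}\|\phi\|_2$.

The map $f\mapsto(f-f(0))/z$ sends $f$, and every element of $\mathcal K$, into $\mathcal K$. Hence $\mathcal K$ contains

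$$\phi(z)=\frac1K\sum_{j=1}^Kw^j\sum_{t\ge0}f_{t+j}z^t .$$

This function is the orthogonal projection of $f(z)\,K^{-1}\sum_{j=1}^K(w/z)^j$ onto the nonnegative frequencies. So $\|\phi\|_2\le\|f\|/\sqrt K$. Also,

$$\phi(w)=\sum_t\min(t/K,1)\,f_tw^t=f(w)-\sigma_Kf(w).$$

This proves (6), for any finite Blaschke product $\Theta$.

The condition on the poles is preserved by composition with $\beta_i^{-1}$. Apply (6) at $w=\beta_i(z)$, to the Blaschke product $\Theta\circ\beta_i^{-1}$ and to $f=v^*(F\circ\beta_i^{-1})u$ for unit vectors $u,v$. The chain rule completes the proof. □

### 4.3. Routing the Frequencies

The function $(1-|\lambda_i|^2)^{1/4}(1-\lambda_iz)^{-1/2}$ is analytic near the closed disc, and its argument there lies strictly between $-\pi/4$ and $\pi/4$. Approximating it uniformly gives a zero-free polynomial $q_i$ such that, on the closed disc,

$$|\arg q_i|<\pi/4,\qquad \tfrac12|\beta_i'|^{1/4}\le|q_i|\le2|\beta_i'|^{1/4}.$$

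For positive weights $w_1,\dots,w_n$, put

$$p_i=\frac{w_iq_i}{\sum_jw_jq_j}.$$

**Lemma 5.** *The column $(p_1,\dots,p_n)^T$ and the row $(p_1,\dots,p_n)$ are stacks of depth at most $\lceil\log_2n\rceil$ and cost at most one.*

*Proof.* Place the indices at the leaves of a balanced binary tree. At an internal node, let $X$ and $Y$ be the sums of $w_iq_i$ over its two subtrees. They satisfy $\operatorname{Re}(X\overline Y)>0$ on the closed disc. So $\omega=(X-Y)/(X+Y)$ is a stable SISO LDS of gain at most one. The node splits its signal by

$$\frac1{X+Y}\begin{pmatrix}X\\Y\end{pmatrix}=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\begin{pmatrix}1&0\\0&\omega\end{pmatrix}\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},$$

which has depth one and cost one. The product along the path to leaf $i$ telescopes to $p_i$. Transposing the stack gives the row. □

Splitting and then merging multiplies the signal by $\sum_ip_i^2$. This is close to one when a single branch dominates. We arrange that by racing exponential clocks, a device familiar from randomized graph partitioning (Miller et al., 2013).

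**Lemma 6.** *Let $a_1,\dots,a_n>0$ and $0<\alpha<1$. Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and put $\nu_i=a_i\xi_i^{-1/\alpha}/\sum_ja_j\xi_j^{-1/\alpha}$. Then, for all $i$ and $j$,*

$$\mathbf E\Big(1-\sum_k\nu_k^2\Big)\le\frac{2\alpha}{1-\alpha},\qquad \mathbf E\,\nu_i\le\frac\pi2\Big(\frac{a_i}{a_j}\Big)^{\alpha/2}.$$

*Proof.* Assume $n\ge2$. The variable $\tau_k=\xi_k/a_k^\alpha$ is exponential with rate $r_k=a_k^\alpha$, and $\nu_k$ is proportional to $\tau_k^{-1/\alpha}$. Let $r=\sum_kr_k$ and $M_k=\min_{l\ne k}\tau_l$. Then

$$1-\sum_k\nu_k^2\le2\big(1-\max_k\nu_k\big)\le2\sum_k\mathbf 1\{\tau_k>M_k\}\,(M_k/\tau_k)^{1/\alpha}.$$

On $(M_k,\infty)$, the density of $\tau_k$ is at most $r_ke^{-r_kM_k}$. The variable $M_k$ is independent of $\tau_k$ and exponential with rate $r-r_k$. So the expectation of the $k$th summand is at most

$$\frac{\alpha}{1-\alpha}\,r_k\,\mathbf E\big[M_ke^{-r_kM_k}\big]=\frac\alpha{1-\alpha}\cdot\frac{r_k(r-r_k)}{r^2}.$$

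Summing over $k$ gives the first bound.

The second bound is trivial for $i=j$. Otherwise, $\nu_i\le\min(1,\nu_i/\nu_j)\le(\nu_i/\nu_j)^{\alpha/2}$, and $\mathbf E(\xi_j/\xi_i)^{1/2}=\pi/2$. □

### 4.4. Explicit Factorization

Choose

$$\alpha=\varepsilon/40,\qquad w_i=\xi_i^{-1/\alpha},\qquad K=\big\lfloor n(80n^2/\varepsilon)^{8/\alpha}\big\rfloor+1 .$$

Define $\psi_i=\mathbf E\,p_i^2$ and $\psi=\sum_i\psi_i$.

Fix $z$ in the closed disc, and use Lemma 6 with $a_i=|q_i(z)|$. The bound on the arguments gives $|p_i(z)|\le\sqrt2\,\nu_i$. Since $\sum_ip_i=1$,

$$|1-\psi(z)|\le\mathbf E\sum_{i\ne j}|p_i(z)p_j(z)|\le\frac{4\alpha}{1-\alpha}<\frac\varepsilon8 . \tag{7}$$

Now let $|z|=1$, and choose $j$ with $|\beta_j'(z)|\ge|\Theta'(z)|/n$. Lemmas 6 and 4 give, at $z$,

$$|\psi_i|\le2\,\mathbf E\,\nu_i\le4\Big(\frac{n|\beta_i'|}{|\Theta'|}\Big)^{\alpha/8},\qquad \|F-F^{(i)}\|\le2\Big(\frac{|\Theta'|}{K|\beta_i'|}\Big)^{\alpha/8}.$$

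The second inequality uses $\min(2,x^{1/2})\le2x^{\alpha/8}$. In the product of these two bounds, all dependence on the eigenvalues cancels:

$$\Big\|\sum_i\psi_i\,(F-F^{(i)})\Big\|\le8n\,(n/K)^{\alpha/8}<\frac{\varepsilon}{10n}. \tag{8}$$

The tuple $(p_i^2)_i$ is bounded and depends continuously on the weights, in the uniform norm on the disc. Its expectation is therefore a uniform limit of finite convex combinations of its values. The final bounds in (7) and (8) have uniform slack. So we may replace the law of the weights by a finitely supported one while keeping those bounds. All the functions are now rational, and $1/\psi$ is a stable SISO LDS of gain at most $1+\varepsilon/7$.

*Proof of the upper bound in Proposition 1.* Write

$$F=\frac1\psi\,\mathbf E\sum_ip_iF^{(i)}p_i+Z,\qquad Z=\frac1\psi\sum_i\psi_i\,(F-F^{(i)}). \tag{9}$$

For fixed weights, $\sum_ip_iF^{(i)}p_i$ is the product of the row in Lemma 5, the direct sum of the branches, and the column in Lemma 5. The row and column are tensored with identity matrices. By Lemma 1, the first term of (9) is a stack of cost at most $(1+\varepsilon/7)(1+\varepsilon/4)\le1+\varepsilon/2$. Its depth is

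$$2\lceil\log_2n\rceil+1+O(\varepsilon^{-3}\log K)=O\big(\varepsilon^{-4}\log(2n/\varepsilon)\big).$$

It remains to realize $Z$. By the Cayley–Hamilton theorem, $F$ takes values in the span of $D,CB,\dots,CA^{n-1}B$. So do the branches, and hence so does $Z$. By Auerbach's lemma, this space has a basis $Y_k$ of at most $n+1$ matrices of norm one whose coordinate functionals also have norm one.

Thus $Z=\sum_k\zeta_k(z)Y_k$, where the $\zeta_k$ are stable SISO LDS with $\|\zeta_k\|\le\|Z\|$. This is a depth-one stack. By (8), its cost is at most $(n+1)\|Z\|\le\varepsilon/2$. Adding it in parallel finishes the proof. □

In summary, the stack has the following parts.

**Split:** A tree of one-layer filters distributes the input over $n$ branches.

**Filter:** Branch $i$ runs the network of Section 3, with the all-pass filter $\beta_i$ in place of the unit delay.

**Merge and correct:** The transposed tree recombines the branches. The results are averaged over the weights and filtered by $1/\psi$. The small remainder $Z$ is added in parallel.

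## 5. Almost Contractive Operators

Write $F(\Gamma)=\sum_tF_t\otimes\Gamma^t$. If $F$ is a depth-$L$ stack, and every SISO entry $f$ of its banks satisfies $\|f(\Gamma)\|\le(1+\delta)\|f\|$, then

$$\|F(\Gamma)\|\le(1+\delta)^L\cdot\text{cost}. \tag{10}$$

The arguments below are valid for all $\delta\le2$, which leaves room for a small perturbation of $\Gamma$.

*Proof of Proposition 3(a).* Apply (10) to Proposition 2(b), with $L=\max\{2,\lceil1/\delta\rceil\}$. Then $(1+\delta)^L=O(1)$ and $1/L\le\delta$.

For the limiting statement, use Proposition 2(a) instead. For each fixed $\varepsilon$, the factor is at most $(1+\varepsilon)\exp(O_\varepsilon(\delta\log T))$. □

For matrices, we use four published results. The *polynomial bound* of $\Gamma$ is the least $c$ such that $\|f(\Gamma)\|\le c\|f\|$ for all scalar polynomials $f$.

1. $\operatorname{Sim}(\Gamma)$ is the supremum of $\|G(\Gamma)\|$ over matrix polynomials with $\|G\|\le1$ (Paulsen, 1984). If $\Gamma$ is $N\times N$, then $N\times N$ coefficients suffice (Smith, 1983).
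2. Let $G$ be an $N\times N$ matrix polynomial with $\|G\|\le1$. Its values at $N$ distinct points of the open disc are interpolated by a stable LDS with at most $N^2$ states and gain at most one. This is the realization form of the matrix Nevanlinna–Pick theorem (Ball et al., 1990).
3. Every bounded linear map $u$ from the disc algebra to a Hilbert space satisfies $\sum_i\|uf_i\|^2\le O(\|u\|^2)\max_{|z|=1}\sum_i|f_i(z)|^2$ (Bourgain, 1984).
4. For all $\delta>0$ and $N\ge2$, some $N\times N$ matrix $\Gamma$ has polynomial bound at most $1+\delta$ and $\operatorname{Sim}(\Gamma)=\Omega(\delta\sqrt{\log N})$ (Pisier, 1997; see also McCarthy, 1996, Corollary 4.1).

*Proof of Proposition 3(b).* By the first result, it suffices to bound $\|G(\Gamma)\|$ for a fixed $N\times N$ matrix polynomial with $\|G\|\le1$.

We may assume that $\Gamma$ has distinct eigenvalues in the open disc. Indeed, replacing $\Gamma$ by $r\Gamma$ with $0<r<1$ does not increase its polynomial bound. On matrices with spectrum in the open disc, that bound is continuous by Cauchy's formula. So we can perturb and then pass to the limit.

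By the second result, $G(\Gamma)=F(\Gamma)$ for a stable LDS $F$ with at most $N^2$ states and $\|F\|\le1$. Proposition 1 and (10) give

$$\operatorname{Sim}(\Gamma)\le(1+\varepsilon)\exp\big(O_\varepsilon(\delta\log N)\big),$$

which proves the limiting statement.

For the linear bound, normalize $F$ and evaluate (9) at $\Gamma$ with $\varepsilon=1$, so that $\log K=O(\log N)$. The terms $\psi(\Gamma)^{-1}$ and $Z(\Gamma)$ have norm $O(1)$ by (10).

Lemma 5 gives $\sum_i|p_i|^2\le1$ on the circle. Apply the third result to $f\mapsto f(\Gamma)x$ and to $f\mapsto f(\Gamma^T)x$. It shows that the column and the row of the matrices $p_i(\Gamma)$ have norm $O(1)$.

Finally, all powers of $\beta_i(\Gamma)$ have norm at most $1+\delta$. Part (a) therefore gives $\|F^{(i)}(\Gamma)\|=O(1+\delta\log K)$. □

*Proof of the lower bound in Proposition 1.* Put $N=\lfloor\sqrt n\rfloor$ and $\delta=1/L$. Under the hypothesis, the same reduction and (10) give $\operatorname{Sim}(\Gamma)\le\kappa(1+1/L)^L\le e\kappa$ for every $N\times N$ matrix with polynomial bound at most $1+\delta$. The fourth result then gives $\kappa L=\Omega(\sqrt{\log n})$. □

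## 6. Future Work

We have not determined the optimal depth. For a fixed loss in gain, it lies between $\sqrt{\log n}$ and $\log n$, up to constants. Any improvement of the factor $m$ in Lemma 3 would carry over directly to Proposition 2(a).

Our results concern expressive power rather than running time. The stacks in Proposition 2(a) have width polynomial in $T$, $1/\varepsilon$ and the number of channels. For Proposition 1, we have shown only that the width and the orders of the SISO systems are finite. It would be useful to know how small they can be at logarithmic depth, and whether gradient descent on a normalized stack finds such factorizations.
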